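# Full-Matrix AdamW Learns the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam divides by the square root of a running second moment of the gradients, and it is unclear how much curvature this captures. Das, Agarwal, Sanghavi and Dhillon showed that on a $d$-dimensional quadratic Adam can trade the condition number $\kappa$ for the dimension, most effectively when the Hessian is diagonal. We identify the preconditioner that the full-matrix form of AdamW builds for an *arbitrary* positive-definite Hessian $Q$. Let $\alpha$ be the step-size, $T=1/(1-\beta_2)$ the memory of the second moment, and $\Xi\succ0$ the covariance of Gaussian gradient noise. When $\Xi$ commutes with $Q$, the preconditioner after $T=\widetilde O(d)$ steps is $\alpha Q+\sqrt T\,\Xi^{1/2}$, up to a logarithmic factor times the time scale of the weight decay. For small noise and strong weight decay, the preconditioned condition number is therefore logarithmic for every $Q$. With a decaying step-size, the last iterate minimizes every such quadratic in $\widetilde O(d)$ iterations, which is optimal among gradient methods up to logarithms. The analysis also covers diagonal AdamW, block AdamW and one-sided Shampoo.

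## 1 Introduction

Adam (Kingma and Ba, 2015) multiplies the gradient by the inverse square root of a second moment, whereas Newton's method multiplies it by the inverse Hessian. Das et al. (2024) studied how far the first operation removes ill-conditioning. Their objective, which is also ours, is

$$f(x)=\tfrac12(x-x_*)^\top Q(x-x_*),\qquad x\in\mathbb R^d,\quad I\preceq Q\preceq\kappa I. \tag{1}$$

Gradient descent (GD) takes $\widetilde O(\kappa)$ iterations on (1). For a variant of Adam, Das et al. obtain $\widetilde O(\min(d,\kappa))$ when $Q$ is diagonal. Their bounds for non-diagonal $Q$ contain a power of $\kappa$.

There are two possible causes of this loss: the preconditioner is diagonal, and it is built from squared gradients. The full-matrix form of Adam, which methods such as Shampoo approximate, separates the two. So we ask:

> *Which matrix does Adam's second-moment rule build, and how close is it to the Hessian?*

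We answer this for Adam with decoupled weight decay, known as AdamW (Loshchilov and Hutter, 2019). We allow any fixed momentum and any initialization. The gradients carry nondegenerate Gaussian noise, which may be extremely small. Throughout, $\widetilde O$ hides powers of logarithms, including those of $\kappa$, the accuracy and the noise level. Our **main results** are as follows.

**1.** Theorem 1 bounds the preconditioner of full-matrix AdamW from both sides, after a burn-in of $\widetilde O(d)$ steps. It has a *curvature term proportional to $Q$* and a *noise term proportional to $\Xi^{1/2}$*.

**2.** For small noise, the preconditioned condition number is $\widetilde O(\tau)$, where $\tau$ is the time scale of the weight decay (Corollary 1). So *with $\tau=O(1)$, AdamW recovers every Hessian up to a logarithmic factor*. Without weight decay, the bound is $\widetilde O(d)$ at the end of the burn-in.

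**3.** With a constant step-size followed by geometric decay, *the last iterate minimizes (1) in $\widetilde O(d)$ iterations* (Theorem 2). No projection, restart or line search is used, and the dependence on $d$ is optimal.

**4.** Theorem 3 extends these results to any block structure. For ordinary diagonal AdamW it removes the power of $\kappa$ in the diagonally dominant case. On the negative side, diagonal AdamW can leave a condition number of $\Theta(\sqrt\kappa)$ where Jacobi preconditioning leaves $3$ (Proposition 2).

**5.** Theorem 4 extends the results to one-sided Shampoo, with logarithmic dependence on the number of columns.

**High-level overview of proof techniques.** For the upper bound, we show that Adam's normalized steps have small total energy in every direction. Weight decay passes this bound on to the iterates. For the lower bound, we show that a preconditioner that is too small amplifies the noise until the second moment changes. A determinant argument limits how often this can happen. Section 4.1 gives an outline.

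| Hessian | Preconditioner | Das et al. (2024) | This paper |
|---|---|---|---|
| Diagonal | diagonal | $\min(d,\kappa)$ | $1$ |
| Diagonally dominant | diagonal | $\min(d\sqrt{d\kappa},\kappa)$ | $d$ |
| General | diagonal | $\min(d\bar\kappa\sqrt{d\bar\kappa\kappa_{\rm diag}},\bar\kappa\kappa_{\rm diag})$ | $d+\bar\kappa\sqrt{d\kappa_{\rm diag}}$ |
| General | full matrix | not studied | $d$ |

*Table 1: Iteration complexities up to logarithms; see Section 3.2 for $\bar\kappa$ and $\kappa_{\rm diag}$. Das et al. use exact gradients, random initialization and no weight decay. We use weight decay and small gradient noise.*

## 2 Related Work

Das et al. (2024) is our starting point. Zhang et al. (2024) study Adam on block-diagonal quadratics, and Dereich et al. (2025) prove a local rate governed by $\sqrt\kappa$. Full-matrix adaptation goes back to Duchi et al. (2011), with cheaper versions by Gupta et al. (2018) and Agarwal et al. (2019). The published guarantees that we know for these methods on general quadratics are polynomial in $\kappa$ or in the inverse accuracy. For instance, the bound of Xie et al. (2025a) after $K$ steps scales as $\operatorname{tr}(Q)/K$; see also An et al. (2025). Ma et al. (2026) obtain condition-number-free rates for Muon on two matrix problems whose dynamics decouple along eigenvectors.

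Several explanations of Adam's preconditioner have been proposed. Staib et al. (2019) show that it tracks the second moment of the stochastic gradient when steps are small. Kunstner et al. (2019) argue that gradient second moments need not reflect curvature. On the other hand, gradients at *isotropically distributed* points have covariance proportional to $Q^2$. This observation underlies the accounts of Dauphin et al. (2015) and Molybog et al. (2023); see also Ye (2024). Cohen et al. (2022, 2025) argue, through experiments and a heuristic flow, that adaptive methods sense curvature by oscillating at the edge of stability. Our lower bound makes this mechanism rigorous for quadratics, without assuming anything about the distribution of the iterates.

We use three existing proof ideas. Lemma 2 is a version, with momentum, of an operator-norm bound of Xie et al. (2025b). Lemma 4 adapts the two-trajectory argument of Jin et al. (2017) for escaping saddle points. Lemma 6 is a small-ball argument in the style of Simchowitz et al. (2018).

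## 3 Preliminaries

Fix a partition of the coordinates into blocks. Let $\operatorname{blk}(\cdot)$ zero all entries of a matrix outside the diagonal blocks. For $k\ge0$, AdamW computes

$$
\begin{aligned}
g_k&=\nabla f(x_k)+\xi_k, & m_k&=(1-\beta_1)\sum_{l=0}^k\beta_1^{k-l}g_l,\\
V_k&=\delta^2I+\sum_{l=0}^k\beta_2^{k-l}\operatorname{blk}(g_lg_l^\top), & P_k&=V_k^{1/2},\\
x_{k+1}&=x_k-\alpha_k\big(P_k^{-1}m_k+\lambda x_k\big).
\end{aligned}\tag{2}
$$

Here $\beta_1\in[0,1)$, $\delta>0$, $\lambda\ge0$, and $\beta_2=1-1/T$ for an integer $T$. Singleton blocks give ordinary *diagonal* AdamW, and a single block gives *full-matrix* AdamW. The case $\lambda=0$ is Adam.

As in Das et al., we omit bias correction and the factor $1-\beta_2$ in $V_k$. Restoring that factor corresponds to step-size $\alpha_k/\sqrt T$ and weight decay $\lambda\sqrt T$.

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. The restriction of $x$ to block $i$ is $x^{[i]}$, and $\|x\|_{\rm blk}=\max_i\|x^{[i]}\|$. A *block vector* is a vector supported on one block.

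The constants $c,C>0$ depend only on $\beta_1$ and may change between lines. The constant $C_*$ in our hypotheses also depends only on $\beta_1$, and is chosen last, sufficiently large. We often use that $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$.

### 3.2 Important Definitions

The following assumption is in force throughout.

**Assumption 1.** We have $\|x_0\|_{\rm blk},\|x_*\|_{\rm blk}\le B$ for some $B>0$. The $\xi_k$ are independent $\mathcal N(0,\Xi)$ vectors, and $\sigma^2:=\lambda_{\min}(\Xi)>0$.

- For a horizon $K$, failure probability $p\in(0,1)$ and largest step-size $\alpha$, let
$$\ell=\log\left(\frac{2dK}{p}\cdot\frac{\delta+\|\Xi\|^{1/2}+\kappa(\alpha+B)}{\min(\delta,\sigma)}\right),\qquad \tau=\min\Big(K,\frac1{\alpha\lambda}\Big).$$
- Let $N=\delta^2I+T\operatorname{blk}(\Xi)$.
- The *preconditioned condition number* is $\kappa_k=\operatorname{cond}(P_k^{-1/2}QP_k^{-1/2})$.
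- Let $D$ be the diagonal part of $Q$. As in Das et al., put $\bar\kappa=\operatorname{cond}(D^{-1/2}QD^{-1/2})$ and $\kappa_{\rm diag}=\operatorname{cond}(D)$.

## 4 Main Results for Quadratic Functions

We begin with constant hyper-parameters.

**Theorem 1 (Full-matrix AdamW: the preconditioner).** *Let $\alpha_k=\alpha$, where $\alpha\lambda\le1$ and $\sqrt TB\le\alpha\tau$. Suppose $K\ge T\ge C_*d\ell^3$. With probability at least $1-p$, for all $T\le k\le K$,*

$$c\big(\alpha Q+N^{1/2}\big)\ \preceq\ P_k\ \preceq\ C\big((\alpha\tau\ell)^2Q^2+N\big)^{1/2}.$$

*If $\Xi$ commutes with $Q$, the upper bound is at most $C\tau\ell(\alpha Q+N^{1/2})$.*

The detailed version and proof are in Appendix A. For $K\ge1/(\alpha\lambda)$, the condition on $B$ says that the weight decay in the usual normalization is at most $1/B$. This matches the radius of the constraint that AdamW implicitly imposes (Xie and Li, 2024).

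**Corollary 1 (Small noise).** *If in addition $\delta^2+T\|\Xi\|\le\alpha^2$, then on the same event and for the same $k$,*

$$c\alpha Q\preceq P_k\preceq C\tau\ell\,\alpha Q,\qquad\text{and hence}\qquad \kappa_k\le C\tau\ell.$$

This follows because $N\preceq\alpha^2Q^2$. For example, $\alpha\lambda=1/2$ gives $\kappa_k=O(\ell)$. For $\lambda=0$, taking $K=T=\widetilde O(d)$ gives $\kappa_T=\widetilde O(d)$.

**Remark 1 (The Hessian or its square root).** Consider the noise model $\Xi=s^2Q$ with negligible $\delta$. Up to a factor $O(\tau\ell)$, the preconditioner is $\alpha Q+s\sqrt T\,Q^{1/2}$. The Hessian term dominates on eigenvalues above $s^2T/\alpha^2$, and its square root dominates below that level.

**Remark 2 (Both the burn-in and the noise are needed).** With fewer than $d$ gradients, $P_k$ has an eigenvalue $\delta$, so the lower bound fails when $\delta\ll\alpha$. If $d\ge2$, $\Xi=0$, $Q=I$ and $x_0=0$, all gradients are parallel and this eigenvalue persists forever.

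A constant step-size leaves oscillations and a bias from weight decay. Decaying it removes both.

**Theorem 2 (Full-matrix AdamW: iteration complexity).** *There is a constant $C_0$, depending only on $\beta_1$, with the following property. Let $0<\varepsilon\le B$ and $\Xi=\sigma^2I$, where*

$$0<\sigma\le B\Big(\frac{p\varepsilon}{2d\kappa B}\Big)^{C_0},$$

*and put $L=\log(B/\sigma)$. There are constant $\beta_2,\lambda,\delta$ and a nonincreasing step-size schedule such that, with probability at least $1-p$,*

$$f(x_K)\le\varepsilon^2/2\qquad\text{for}\qquad K=O(dL^4).$$

*The hyper-parameters depend only on $d,\kappa,B,\varepsilon,p,\sigma$ and $\beta_1$.*

Appendix B gives the schedule and also treats non-isotropic noise. When gradients are exact, one can add noise at the stated threshold, and then $L=O(\log(2d\kappa B/(p\varepsilon)))$.

**Remark 3 (Optimality and limitations).** Braverman et al. (2020) show that every randomized algorithm needs $\widetilde\Omega(d)$ gradients to reach inverse-polynomial accuracy on quadratics with $\kappa=\operatorname{poly}(d)$. Theorem 2 matches this up to logarithms.

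The conjugate gradient method also attains this bound, with cheaper iterations. The content of Theorem 2 is that Adam's second-moment rule suffices. Its first stage uses a very large step-size, so the loss may rise by a polynomial factor before it falls. We do not prove Theorem 2 for $\lambda=0$.

We next quantify what is lost by using smaller blocks.

**Definition 1 (Envelope).** A block-diagonal $E\succ0$ is an *envelope* of $Q$ if $\sum_i\|(Qe)^{[i]}\|\le\|Ee\|$ for every block vector $e$. We put $\chi=\lambda_{\max}(Q^{-1}E)$, so that $E\preceq\chi Q$.

**Proposition 1.** *Every envelope satisfies $E\succeq I$ and $\chi\ge1$. Moreover:*

1. *If $Q=\operatorname{blk}(Q)$, then $E=Q$ is an envelope, with $\chi=1$. This includes the full-matrix case.*
2. *For singleton blocks, $E=\operatorname{diag}(\sum_j|Q[i,j]|)$ is an envelope, with $\chi\le\bar\kappa\sqrt{d\kappa_{\rm diag}}$. If $\sum_{j\ne i}|Q[i,j]|\le\nu Q[i,i]$ for all $i$ and some $\nu<1$, then $\chi\le\frac{1+\nu}{1-\nu}$.*

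**Theorem 3 (AdamW: any block structure).** *Fix a partition and an envelope.*

1. *Under the hypotheses of Corollary 1, with probability at least $1-p$ we have $\kappa_k\le C\chi\tau\ell$ for all $T\le k\le K$.*
2. *Theorem 2 holds with $\kappa\chi$ in place of $\kappa$ in the noise threshold, and with $K=O(dL^4+\chi L^2)$. The hyper-parameters now also depend on $\chi$.*
3. *If $Q=\operatorname{blk}(Q)$ and all blocks have size at most $d_0$, Theorem 2 holds with $K=O(d_0L^4)$. The hyper-parameters now also depend on $d_0$.*

One might hope to replace $\chi$ by the Jacobi condition number $\bar\kappa$. This is impossible even in two dimensions.

**Proposition 2 (Diagonal AdamW does not learn the Jacobi preconditioner).** *Let*

$$Q=\begin{pmatrix}2b^2&b\\ b&2\end{pmatrix},\qquad\text{so that }\bar\kappa=3\text{ and }\operatorname{cond}(Q)=\Theta(b^2).$$

*Run diagonal AdamW under the hypotheses of Corollary 1. If $b\ge C_*\tau\ell$, then with probability at least $1-p$ we have $b/12\le\kappa_k\le3b$ for all $T\le k\le K$.*

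Theorem 3 and both propositions are proved in Appendix C.

### 4.1 Proof Outline of Theorem 1

Put $z_k=x_k-x_*$ and $s_k=P_k^{-1}m_k$. Ignoring $\delta$ and the noise,

$$V_k=Q\Sigma_kQ,\qquad \Sigma_k=\sum_{l\le k}\beta_2^{k-l}z_lz_l^\top.$$

**Upper bound.** Over any $T$ consecutive steps, $\sum s_ks_k^\top\preceq C\ell^2I$. With weight decay, $x_k$ is essentially a sum of the last $\tau$ steps. This gives $\Sigma_k\preceq C(\alpha\tau\ell)^2I$, and taking square roots gives $P_k\preceq C\alpha\tau\ell Q$.

**Lower bound.** Call a window of $O(\ell)$ steps *quiet* if its preconditioned gradients and steps are small. A log-determinant bound shows that every stretch of $T$ steps contains a quiet window.

Suppose that $\alpha P^{-1}Q$ has a large eigenvalue when a window begins. Change the first noise vector along the corresponding direction. If the window is quiet in both runs, the two runs separate exponentially. But two quiet runs cannot move far apart, so the noise values that produce a quiet window lie in an exponentially short interval. Hence, with high probability, every quiet window begins with $P\succeq c\alpha Q$.

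**Remark 4 (Why no power of $\kappa$ appears).** The two runs build different preconditioners. A Euclidean Lipschitz bound for the inverse square root would lose a power of the condition number. Lemma 5 measures the difference in the geometry of $P$, where the Lipschitz constant is absolute.

## 5 Beyond Vector Parameters: One-Sided Shampoo

For $X\in\mathbb R^{d\times d'}$, consider the multi-output least-squares objective

$$f(X)=\tfrac12\operatorname{tr}\big((X-X_*)^\top Q(X-X_*)\big).$$

Reading (2) with matrix-valued $g_k$ and one block gives one-sided Shampoo (Xie et al., 2025a; An et al., 2025) with momentum and weight decay.

**Theorem 4 (One-sided Shampoo).** *Suppose the columns of the noise are independent $\mathcal N(0,\Xi)$ vectors, and $\|X_0\|,\|X_*\|\le B$. Theorem 1 holds with $N=\delta^2I+d'T\Xi$ and with $\ell+\log d'$ in place of $\ell$. Theorem 2 holds with $dd'$ in place of $d$ in the noise threshold, and still with $K=O(dL^4)$.*

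The proof is in Appendix D.

# Appendix

**Contents**

- Appendix A: Detailed Version and Proof of Theorem 1
- Appendix B: Detailed Version and Proof of Theorem 2
- Appendix C: Proofs of Theorem 3 and Propositions 1 and 2
- Appendix D: Proof of Theorem 4

## A Detailed Version and Proof of Theorem 1

We first collect some facts that hold whenever $0\le\alpha_k\le\alpha$ and $\alpha\lambda\le1$. Since $C_*$ is large, we may assume $T\ge2$ and $\beta_2\ge\sqrt{\beta_1}$. Then $1/4\le\beta_2^T\le1/e$ and $\ell\ge1$.

Put $z_k=x_k-x_*$, $u_k=P_k^{-1}g_k$ and $s_k=P_k^{-1}m_k$. For $k<0$, set $V_k=\delta^2I$ and let all vector sequences be zero. From (2),

$$\beta_2V_{k-1}+\operatorname{blk}(g_kg_k^\top)\preceq V_k\preceq V_{k-1}+\operatorname{blk}(g_kg_k^\top),\qquad \operatorname{blk}(g_kg_k^\top)\preceq\|u_k\|^2V_k. \tag{3}$$

Thus $V_k\succeq\beta_2^{k-l}V_l$ for $l\le k$, and

$$\|P_k^{-1}g_l\|\le\beta_2^{-(k-l)/2}\|u_l\|,\qquad \|s_k\|\le(1-\beta_1)\sum_{j\ge0}\beta_1^{j/2}\|u_{k-j}\|. \tag{4}$$

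The weights in the last sum total at most $2$. Also $\|u_k\|^2=\operatorname{tr}(V_k^{-1}\operatorname{blk}(g_kg_k^\top))\le d$. Hence $\|s_k\|\le2\sqrt d$, and $\|z_k\|\le2\sqrt d(B+\alpha K)$ for $k\le K$. Define

$$\bar\xi=\sqrt{8K\operatorname{tr}(\Xi)/p},\qquad G=2\kappa\sqrt d(B+\alpha K)+\bar\xi,\qquad M=\delta+\sqrt TG.$$

Note that $\log(M/\min(\delta,\sigma))\le C\ell$. We use two events that concern only the noise.

- $\Omega_0$ is the event that $\|\xi_k\|\le\bar\xi$ for all $k\le K$. By Markov's inequality it fails with probability at most $p/4$. On $\Omega_0$ we have $\|g_k\|,\|m_k\|\le G$ and $\|P_k\|\le M$ for $k\le K$.
- $\Omega_1$ is the event that $\sum_{l=k}^{k+T-1}\xi_l\xi_l^\top\preceq9T\Xi$ for all $0\le k\le K$. A standard Gaussian $d\times T$ matrix has norm above $\sqrt d+\sqrt T+h$ with probability at most $e^{-h^2/2}$ (Davidson and Szarek, 2001). So $\Omega_1$ fails with probability at most $(K+1)e^{-T/2}\le p/4$.

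For a scalar sequence $a=(a_k)_{k\le K}$, let $\|a\|_T$ be the maximum of $(\sum_{k\in\mathcal I}a_k^2)^{1/2}$ over intervals $\mathcal I$ of at most $T$ indices. This is a norm, and delaying a sequence does not increase it. Splitting the past into intervals of length $T$ gives

$$\sum_{l\le k}\beta_2^{k-l}a_l^2\le2\|a\|_T^2. \tag{5}$$

**Theorem 5 (Detailed version of Theorem 1).** *Fix any partition and an envelope $E$. Let $\alpha_k=\alpha$, $\alpha\lambda\le1$ and $K\ge T\ge C_*d\ell^3$. Put $\Gamma=\sqrt TB+\alpha\tau\ell$. There is an event of probability at least $1-p$, contained in $\Omega_0\cap\Omega_1$, on which for all $T\le k\le K$,*

$$P_k\succeq\frac{(1-\beta_1)\alpha}{10}Q,\qquad \frac1{16}N\preceq V_k\preceq C(\Gamma^2E^2+N).$$

Theorem 1 follows by choosing $E=Q$, taking square roots and averaging the two lower bounds.

*Proof.* The bounds on $V_k$ are Lemmas 3 and 6 below. For the bound on $P_k$, set

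$$n=\Big\lceil\log_2\frac{16KM}{(1-\beta_1)\sigma p}\Big\rceil\le C\ell,\qquad \eta=\frac{1-\beta_1}{500n}.$$

The hypothesis on $T$ gives $n/T\le\eta$. Call the window starting at time $t$ *quiet* if

$$\sum_{k=t}^{t+n-1}\big(\|u_k\|^2+\|s_k\|^2\big)\le\eta.$$

Call $t$ *unstable* if $(1-\beta_1)\alpha\lambda_{\max}(P_{t-1}^{-1}Q)\ge5$.

By Lemma 4 and a union bound, with probability at least $1-p/4$ no unstable $t\in[1,K]$ with $\|P_{t-1}\|\le M$ starts a quiet window. Intersect this event with $\Omega_0$, $\Omega_1$ and the event $\Omega_2$ of Lemma 6. The intersection has probability at least $1-p$.

Fix $k\in[T,K]$. The interval $[k-T+1,k]$ contains $\lfloor T/n\rfloor$ disjoint windows. If none were quiet, Lemma 1 would give $\lfloor T/n\rfloor\eta\le Cd\ell$, contradicting $T\ge C_*d\ell^3$. So some window in this interval is quiet, and its starting time $t$ is not unstable. Therefore

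$$P_k\succeq\beta_2^{T/2}P_{t-1}\succeq\frac12\cdot\frac{(1-\beta_1)\alpha}{5}Q.\qquad\blacksquare$$

**Lemma 1 (Total size of the steps).** *On $\Omega_0$, every interval $\mathcal I\subseteq(-\infty,K]$ of at most $T$ indices satisfies $\sum_{k\in\mathcal I}(\|u_k\|^2+\|s_k\|^2)\le Cd\ell$.*

*Proof.* By (3) and the inequality $1-y\le-\log y$,

$$\|u_k\|^2\le\operatorname{tr}(I-\beta_2V_k^{-1}V_{k-1})\le\log\det V_k-\log\det V_{k-1}+d\log(1/\beta_2).$$

Summing gives $\sum_{k\in\mathcal I}\|u_k\|^2\le2d\log(M/\delta)+2d$. By (4) and the triangle inequality for $\|\cdot\|_T$, the sum for $s_k$ is at most four times this bound. $\blacksquare$

**Lemma 2 (Size of the steps in one direction).** *On $\Omega_0$, every unit block vector $e$ satisfies $\|(e^\top s_k)_k\|_T\le C\ell$.*

*Proof.* For $h\ge0$, let $R_k=(V_k+h^2I)^{-1}$ and $\varrho_k=e^\top R_ke$. Then $0\le\varrho_k\le(\delta^2+h^2)^{-1}$. For positive-definite $X$ and $Y$,

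$$X^{-1}(X-Y)X^{-1}\preceq Y^{-1}-X^{-1},$$

because the difference of the two sides is $(Y^{-1}-X^{-1})Y(Y^{-1}-X^{-1})$.

Fix $j\ge0$, and take $X=V_k+h^2I$ and $Y=\beta_2^{j+1}(V_{k-j-1}+h^2I)$. By (3), $X-Y\succeq\beta_2^j\operatorname{blk}(g_{k-j}g_{k-j}^\top)$. Since $R_ke$ is a block vector,

$$(e^\top R_kg_{k-j})^2\le\beta_2^{-2j-1}\big[(\varrho_{k-j-1}-\varrho_k)+(1-\beta_2^{j+1})\varrho_k\big].$$

Sum over an interval of at most $T$ indices. The first term in brackets telescopes to at most $(j+1)/(\delta^2+h^2)$. The second has the same bound, since $1-\beta_2^{j+1}\le(j+1)/T$. Using $\beta_1/\beta_2\le\sqrt{\beta_1}$, we get

$$\|(e^\top R_km_k)_k\|_T\le\sum_{j\ge0}\frac{2\beta_1^{j/2}\sqrt{j+1}}{\sqrt{\delta^2+h^2}}\le\frac{C}{\sqrt{\delta^2+h^2}}.$$

The left side is also at most $\sqrt TG/h^2\le M/h^2$. Finally, $P_k^{-1}=\frac2\pi\int_0^\infty R_k\,dh$, so

$$\|(e^\top s_k)_k\|_T\le\int_0^M\frac{C\,dh}{\sqrt{\delta^2+h^2}}+\int_M^\infty\frac{M\,dh}{h^2}\le C\ell.\qquad\blacksquare$$

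**Lemma 3 (Upper bound).** *Suppose $\vartheta\alpha\le\alpha_k\le\alpha$ for $0\le k\le K'$, where $0<\vartheta\le1$ and $K'\le K$. On $\Omega_0\cap\Omega_1$, every block vector $e$ satisfies*

$$\|(e^\top z_k)_{k\le K'}\|_T\le C\vartheta^{-1}\Gamma\|e\|. \tag{6}$$

*Moreover, $V_k\preceq C\vartheta^{-2}(\Gamma^2E^2+N)$ for all $k\le K'$.*

*Proof.* Let $\|e\|=1$. Unrolling (2) gives

$$|e^\top z_k|\le2B+\alpha\sum_{j=1}^K(1-\vartheta\alpha\lambda)^{j-1}|e^\top s_{k-j}|.$$

The geometric weights total at most $\tau/\vartheta$, so Lemma 2 gives (6).

Now split $Qe$ into its blocks and apply (6) to each. By Definition 1 and $\Omega_1$,

$$\|(e^\top g_k)_{k\le K'}\|_T\le C\vartheta^{-1}\Gamma\|Ee\|+3\sqrt{Te^\top\Xi e}.$$

With (5), this proves the bound on $e^\top V_ke$ for block vectors $e$. That suffices, because both sides of the claimed inequality are block-diagonal. $\blacksquare$

**Lemma 4 (An unstable window is rarely quiet).** *Work in the setting of Theorem 5, and condition on $\xi_0,\dots,\xi_{t-1}$. If $t$ is unstable, then the window starting at $t$ is quiet with conditional probability at most*

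$$\frac{2^{2-n}\|P_{t-1}\|}{(1-\beta_1)\sigma}.$$

*Proof.* Write $\bar P=P_{t-1}$, $w=\alpha\lambda$ and

$$A=(1-\beta_1)\alpha\,\bar P^{-1/2}Q\bar P^{-1/2}.$$

Let $\mu\ge5$ be the top eigenvalue of $A$. Choose a unit vector $v$ such that $\bar P^{-1/2}v$ is a corresponding eigenvector.

Consider two runs, the second marked by primes, whose noise vectors agree except that $\xi_t-\xi_t'$ is a multiple of $v$. Suppose the window is quiet in both. We claim that

$$\|\xi_t-\xi'_t\|\le\frac{2^{2-n}\|\bar P\|}{1-\beta_1}. \tag{7}$$

The claim implies the lemma. Indeed, condition also on the later noise vectors and on the component of $\xi_t$ orthogonal to $v$. Then $v^\top\xi_t$ is Gaussian with variance $1/(v^\top\Xi^{-1}v)\ge\sigma^2$, so its density is at most $1/\sigma$. The set of its values that give a quiet window has diameter bounded by (7).

**Step 1: The difference of the runs is almost linear.** Define

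$$
\begin{aligned}
\hat x_j&=\bar P^{1/2}(x_{t+j}-x'_{t+j}),\\
\hat g_j&=(1-\beta_1)\alpha\bar P^{-1/2}(g_{t+j}-g'_{t+j}),\\
\hat m_j&=\alpha\bar P^{-1/2}(m_{t+j}-m'_{t+j}).
\end{aligned}
$$

Then $\hat x_0=0$, $\hat m_{-1}=0$ and $\hat m_j=\beta_1\hat m_{j-1}+\hat g_j$. Also $A\hat g_0=\mu\hat g_0$, and $\hat g_j=A\hat x_j$ for $j\ge1$.

Fix $k=t+j$ with $0\le j<n$. By (3), $(1-\|u_k\|^2)V_k\preceq V_{k-1}$. Together with quietness and $\beta_2^n\ge1-\eta$, this gives

$$(1-\eta)\bar P^2\preceq V_k\preceq(1-\eta)^{-1}\bar P^2.$$

Taking square roots and inverting,

$$(1-\eta)\bar P^{-1}\preceq P_k^{-1}\preceq(1+\eta)\bar P^{-1}. \tag{8}$$

The same holds for $P_k'$.

Put $X=P_k-P_k'$. Since $s_k-s_k'=P_k^{-1}(m_k-m_k')-P_k^{-1}Xs_k'$, we have

$$\hat x_{j+1}=(1-w)\hat x_j-\hat m_j+r_j, \tag{9}$$

where

$$r_j=(I-\bar P^{1/2}P_k^{-1}\bar P^{1/2})\hat m_j+\alpha\bar P^{1/2}P_k^{-1}Xs'_k.$$

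By (8), the first term of $r_j$ has norm at most $\eta\sum_{i\le j}\|\hat g_i\|$. For the second term, note that

$$P_kX+XP'_k=V_k-V'_k=\sum_{l=t}^k\beta_2^{k-l}\operatorname{blk}\big(g_l(g_l-g'_l)^\top+(g_l-g'_l)g_l'^\top\big).$$

By (4) and quietness, $\beta_2^{k-l}\|P_k^{-1}g_l\|\le\sqrt\eta$, and likewise in the primed run. Apply the first bound of Lemma 5 to each first product and the second bound to each second product. By linearity and (8),

$$\|P_k^{-1/2}X\|\le2\sqrt{2\eta}\sum_{l=t}^k\|\bar P^{-1/2}(g_l-g'_l)\|.$$

Also $\|\bar P^{1/2}P_k^{-1/2}\|\le\sqrt2$ and $\|s'_k\|\le\sqrt\eta$. Altogether,

$$\|r_j\|\le\frac{5\eta}{1-\beta_1}\sum_{i=0}^j\|\hat g_i\|=\frac1{100n}\sum_{i=0}^j\|\hat g_i\|. \tag{10}$$

**Step 2: The linear part expands.** Put $c_1=1-w+\beta_1\in[0,2]$ and $c_0=\beta_1(1-w)\in[0,1]$. Define polynomials by $\pi_{-1}=0$, $\pi_0=1$ and

$$\pi_{j+1}(y)=(c_1-y)\pi_j(y)-c_0\pi_{j-1}(y).$$

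Equation (9) gives $\hat x_1=-\hat g_0+r_0$. For $j\ge1$, eliminating $\hat m_j$ gives

$$\hat x_{j+1}=(c_1I-A)\hat x_j-c_0\hat x_{j-1}+r_j-\beta_1r_{j-1}.$$

Hence, with $r_{-1}=0$,

$$\hat x_{j+1}=-\pi_j(\mu)\hat g_0+\sum_{i=0}^j\pi_{j-i}(A)(r_i-\beta_1r_{i-1}). \tag{11}$$

Let $\zeta_1,\zeta_2$ be the roots of $\zeta^2-(c_1-y)\zeta+c_0$, with $|\zeta_2|\le|\zeta_1|$. Then $\pi_j(y)=\sum_{i=0}^j\zeta_1^i\zeta_2^{j-i}$. The product of the roots is $c_0$, so $|\zeta_2|\le1$. By the quadratic formula, $|\zeta_1|$ is nondecreasing in $|c_1-y|$.

Let $a$ be the value of $|\zeta_1|$ at $y=\mu$. There $c_1-\mu\le-3$, so both roots are real and nonpositive. Thus $a\ge\mu-3\ge2$ and $\mu\le5a/2$. On $[0,\mu]$, the quantity $|c_1-y|$ is largest at $y=\mu$. It follows that

$$|\pi_j(\mu)|\ge a^j,\qquad \|\pi_j(A)\|\le\sum_{i=0}^ja^i\le2a^j. \tag{12}$$

**Step 3: The error cannot cancel the expansion.** We show by induction that $\|\hat g_j\|\le8a^j\|\hat g_0\|$ for $j<n$. This is clear for $j=0$. Suppose it holds up to $j$. By (10), for $i\le j$,

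$$\|r_i-\beta_1r_{i-1}\|\le\frac{24}{100n}a^i\|\hat g_0\|.$$

By (12), the sum in (11) has norm at most $\frac12a^j\|\hat g_0\|$. Therefore

$$\tfrac12a^j\|\hat g_0\|\le\|\hat x_{j+1}\|\le\tfrac52a^j\|\hat g_0\|.$$

Then $\|\hat g_{j+1}\|\le\mu\|\hat x_{j+1}\|\le8a^{j+1}\|\hat g_0\|$, which completes the induction. Taking $j=n-1$,

$$\|\hat x_n\|\ge2^{n-2}\|\hat g_0\|\ge2^{n-2}(1-\beta_1)\alpha\|\bar P\|^{-1/2}\|\xi_t-\xi_t'\|.$$

On the other hand, both runs are quiet and share $x_t$. By Cauchy–Schwarz,

$$\|\hat x_n\|\le\alpha\|\bar P\|^{1/2}\sum_{k=t}^{t+n-1}(\|s_k\|+\|s_k'\|)\le2\sqrt{n\eta}\,\alpha\|\bar P\|^{1/2}\le\alpha\|\bar P\|^{1/2}.$$

Comparing the last two displays proves (7). $\blacksquare$

**Lemma 5 (Perturbation of the square root).** *Let $P,P'\succ0$ be block-diagonal, and let $g,h$ be vectors. The unique solution of $PX+XP'=\operatorname{blk}(gh^\top)$ satisfies*

$$\|P^{-1/2}X\|_F\le\|P^{-1}g\|\,\|P'^{-1/2}h\|\qquad\text{and}\qquad\|P^{-1/2}X\|_F\le\|P^{-1/2}g\|\,\|P'^{-1}h\|.$$

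*Proof.* Put $W=\operatorname{blk}(gh^\top)$. Use orthonormal eigenbases of $P$ on the left and $P'$ on the right, with eigenvalues $p_i$ and $p_j'$. Then

$$(P^{-1/2}X)[i,j]=\frac{W[i,j]}{\sqrt{p_i}\,(p_i+p'_j)}.$$

The sum $p_i+p_j'$ is at least $\sqrt{p_ip_j'}$ and at least $p_j'$. So $\|P^{-1/2}X\|_F$ is bounded by both $\|P^{-1}WP'^{-1/2}\|_F$ and $\|P^{-1/2}WP'^{-1}\|_F$. Block-diagonal factors can be moved inside $\operatorname{blk}$, and $\operatorname{blk}$ does not increase the Frobenius norm. $\blacksquare$

**Lemma 6 (The noise term).** *In the setting of Theorem 5, there is an event $\Omega_2$ of probability at least $1-p/4$ such that, on $\Omega_0\cap\Omega_2$, we have $V_k\succeq N/16$ for all $T\le k\le K$.*

*Proof.* Fix a unit vector $e$, and let $Y_l=e^\top g_l/\sqrt{e^\top\Xi e}$. Given the past, $Y_l$ is Gaussian with variance one. So the conditional expectation of $\exp(-Y_l^2/2)$ is at most $2^{-1/2}$. For $\mathcal I=[k-T+1,k]$, Markov's inequality gives

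$$\mathbb P\Big(\sum_{l\in\mathcal I}Y_l^2\le T/2\Big)\le\exp(T/4)\,2^{-T/2}\le\exp(-T/11).$$

Take a net of the unit sphere with mesh $\sigma/(10G)$ and at most $(30G/\sigma)^d\le\exp(Cd\ell)$ points. Let $\Omega_2$ be the event that the sum exceeds $T/2$ for every net point and every $k\in[T,K]$. By a union bound, $\Omega_2$ fails with probability at most $p/4$.

On $\Omega_0\cap\Omega_2$, approximate an arbitrary unit vector $e$ by a net point. Since $\|g_l\|\le G$ and $\|\Xi\|^{1/2}\le G$,

$$\Big(\frac1T\sum_{l\in\mathcal I}(e^\top g_l)^2\Big)^{1/2}\ge\sqrt{\frac{e^\top\Xi e}{2}}-\frac\sigma5\ge\frac12\sqrt{e^\top\Xi e}.$$

Thus $\sum_{l\in\mathcal I}g_lg_l^\top\succeq T\Xi/4$. Apply $\operatorname{blk}$, and use that $\beta_2^{k-l}\ge1/4$ for $l\in\mathcal I$. $\blacksquare$

## B Detailed Version and Proof of Theorem 2

**Theorem 6 (Detailed version of Theorem 2).** *Fix any partition and an envelope. Let $w\in(0,1]$, $K\ge2T$ and $0<\lambda\le1/(\kappa K^3B)$. Put $\alpha=w/\lambda$ and $\theta=(1-\beta_1)^2/500$, and use the schedule*

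$$\alpha_k=\alpha\quad(k\le T),\qquad \alpha_k=\theta\alpha\beta_2^{(k-T)/2}\quad(k>T).$$

*Suppose that*

$$T\ge C_*(d\ell^3+\chi\ell/w),\qquad \max(\delta,\bar\xi)\le\lambda\alpha_KB. \tag{13}$$

*Then, with probability at least $1-p$, we have $f(x_k)\le d\kappa T^2B^2\beta_2^k$ for all $2T\le k\le K$.*

*Proof.* Work on the event of Theorem 5 for the constant-step run with the same noise. That run has the same $P_T$, so $P_T\succeq(1-\beta_1)\alpha Q/10$. For $k>T$, define

$$w_k=\lambda\alpha_k,\qquad A_k=\alpha_kQ^{1/2}P_k^{-1}Q^{1/2},\qquad S_k=w_kI+A_k.$$

Since $P_k\succeq\beta_2^{(k-T)/2}P_T$, we have

$$\|S_k\|\le\frac{11\theta}{1-\beta_1}\le\gamma:=\frac{1-\beta_1}{24}.$$

**Step 1: A contraction.** Put $\bar B=\sqrt{d\kappa}B$, and let

$$y_k=Q^{1/2}z_k,\qquad \Delta_k=Q^{-1/2}m_{k-1}-y_k,\qquad \phi_k=(\|y_k\|^2+\|\Delta_k\|^2)^{1/2}.$$

Write $\tilde\xi_k=(1-\beta_1)Q^{-1/2}\xi_k$. The update (2) becomes

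$$y_{k+1}=y_k-v_k-e_k,\qquad \Delta_{k+1}=\beta_1\Delta_k+v_k+e_k+\tilde\xi_k,$$

where $v_k=S_ky_k+\beta_1A_k\Delta_k$ and $e_k=w_kQ^{1/2}x_*+A_k\tilde\xi_k$. By (13), $\|\tilde\xi_k\|\le w_k\bar B$ and $\|e_k\|\le2w_k\bar B$ for $T<k\le K$.

Let $a=(y_k^\top S_ky_k)^{1/2}$ and $b=\|\Delta_k\|$. Then $\|v_k\|\le\sqrt\gamma a+\gamma b$ and $y_k^\top v_k\ge a^2-\sqrt\gamma ab$. Using $4\sqrt\gamma ab\le a^2/2+8\gamma b^2$,

$$
\begin{aligned}
\|y_k-v_k\|^2+\|\beta_1\Delta_k+v_k\|^2
&\le\|y_k\|^2-(2-4\gamma)a^2+4\sqrt\gamma ab+(\beta_1+2\gamma+4\gamma^2)b^2\\
&\le\|y_k\|^2-a^2+(\beta_1+11\gamma)b^2\\
&\le(1-\lambda_{\min}(S_k))\phi_k^2.
\end{aligned}
$$

Therefore, for $T<k\le K$,

$$\phi_{k+1}\le\big(1-\tfrac12\lambda_{\min}(S_k)\big)\phi_k+5w_k\bar B. \tag{14}$$

**Step 2: Weight decay removes the oscillations.** For $T<k\le2T$, we have $\lambda_{\min}(S_k)\ge w_k\ge\theta w/2$. So (14) gives

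$$\phi_{k+1}-10\bar B\le(1-w_k/2)(\phi_k-10\bar B).$$

Here $\phi_{T+1}\le3G$, and $\log(G/\bar B)\le C\ell$ because $\delta\le\bar B$. Since $T\ge C_*\ell/w$,

$$\phi_{2T}\le11\bar B\le10Tw_{2T}\bar B. \tag{15}$$

Apply Lemma 3 with $K'=2T$ and $\vartheta=\theta/2$. Our hypotheses give $\Gamma\le2\ell/\lambda$ and $N\preceq2B^2I\preceq\Gamma^2E^2$. As $\alpha_{2T}\ge\theta w/(2\lambda)$, we obtain

$$V_{2T}\preceq\rho^2\alpha_{2T}^2E^2,\qquad\text{where }\rho=C\ell/w\ge1. \tag{16}$$

By (13), we may assume $T\ge8\rho\chi$ and $K\ge11$.

**Step 3: The preconditioner stays accurate.** We prove by induction that

$$\phi_k\le10Tw_k\bar B\qquad(2T\le k\le K). \tag{17}$$

The base case is (15). Suppose (17) holds up to $k$. For $2T<l\le k$, using $d,T\le K$,

$$\|g_l\|\le\sqrt\kappa\,\phi_l+\bar\xi\le11T\kappa\sqrt d\,B\lambda\alpha_l\le11K^{-3/2}\alpha_l.$$

Also $\delta\le\alpha_k$, and $\beta_2^{k-l}=\alpha_k^2/\alpha_l^2$ for $2T\le l\le k$. So (2) and (16) give

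$$V_k\preceq\alpha_k^2(\rho^2E^2+2I)\preceq4\rho^2\alpha_k^2E^2.$$

Hence $P_k\preceq2\rho\chi\alpha_kQ$, and $\lambda_{\min}(S_k)\ge1/(2\rho\chi)\ge4/T$. By (14),

$$\phi_{k+1}\le(10T-15)w_k\bar B\le10T\beta_2w_k\bar B\le10Tw_{k+1}\bar B.$$

This proves (17). Finally, $w_k^2\le4\theta^2\beta_2^k$, so

$$f(x_k)\le\tfrac12\phi_k^2\le200\theta^2T^2\bar B^2\beta_2^k\le d\kappa T^2B^2\beta_2^k.\qquad\blacksquare$$

*Proof of Theorem 2.* We keep a general $\chi$; Theorem 2 is the case $\chi=1$. Put $L_0=\log(2d\kappa\chi B/(p\varepsilon))$, so that the noise hypothesis reads $L\ge C_0L_0$. Choose

$$T=\lceil C_1(dL^3+\chi L)\rceil,\qquad J=\lceil\log(2d\kappa T^2B^2/\varepsilon^2)\rceil,\qquad K=TJ,$$

together with $w=1/2$, $\delta=\sigma$ and $\lambda=1/(\kappa K^3B)$. For $C_0,C_1\ge2$, these choices give

$$J+\log K\le C(L_0+\log L+\log C_1),\qquad \ell\le C(L+\log C_1).$$

First fix $C_1$ large enough that the first condition of (13) holds. Since $\lambda\alpha_K\ge\theta2^{-J-1}$, the second condition follows from

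$$\sqrt{8Kd/p}\,\exp(-L)\le\theta2^{-J-1}.$$

This holds once $L\ge C(L_0+\log L+\log C_1)$, which we ensure by taking $C_0$ large. Theorem 6 now gives $f(x_K)\le d\kappa T^2B^2\exp(-J)\le\varepsilon^2/2$, with $K=O(dL^4+\chi L^2)$. $\blacksquare$

## C Proofs of Theorem 3 and Propositions 1 and 2

*Proof of Proposition 1.* The matrix $E$ has an orthonormal eigenbasis of block vectors. Each such vector $e$ satisfies

$$e^\top Ee=\|Ee\|\ge\|Qe\|\ge e^\top Qe\ge1.$$

So $E\succeq I$ and $\chi\ge1$. The two proposed envelopes satisfy Definition 1 with equality.

For singleton blocks, let $\mu_1,\mu_2$ be the smallest and largest eigenvalues of $D^{-1/2}QD^{-1/2}$. Note that $\mu_2\ge1$. For the $i$-th coordinate vector $e_i$,

$$\|Qe_i\|^2\le\|Q\|\,Q[i,i]\le\mu_2\kappa_{\rm diag}Q[i,i]^2.$$

By Cauchy–Schwarz and $D\preceq Q/\mu_1$,

$$E\preceq\sqrt{d\mu_2\kappa_{\rm diag}}\,D\preceq\bar\kappa\sqrt{d\kappa_{\rm diag}}\,Q.$$

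In the diagonally dominant case, $E\preceq(1+\nu)D$. Gershgorin's theorem applied to $D^{-1}Q$ gives $Q\succeq(1-\nu)D$. $\blacksquare$

*Proof of Theorem 3.* For part 1, we have $\Gamma\le2\alpha\tau\ell$ and $N\preceq\alpha^2E^2$. So Theorem 5 gives $c\alpha Q\preceq P_k\preceq C\alpha\tau\ell\chi Q$. Part 2 was proved at the end of Appendix B.

For part 3, each block runs full-matrix AdamW on its own quadratic. Use the hyper-parameters of Theorem 2 for dimension $d_0$, failure probability $p/d$ and accuracy $\varepsilon/\sqrt d$, enlarging $C_0$ by a constant factor. The conditions (13) then also hold for blocks of smaller size. Take a union bound over the blocks and add their losses. $\blacksquare$

*Proof of Proposition 2.* The eigenvalues of $D^{-1/2}QD^{-1/2}$ are $1/2$ and $3/2$. This gives $\bar\kappa=3$, $Q\succeq I$ and $b^2\le\operatorname{cond}(Q)\le3b^2$. Writing superscripts for coordinates,

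$$g_l^{(2)}-\frac{g_l^{(1)}}{2b}=\frac32z_l^{(2)}+\xi_l^{(2)}-\frac{\xi_l^{(1)}}{2b}.$$

The entry $P_k[i,i]$ is the Euclidean norm of the vector with entries $\delta$ and $\beta_2^{(k-l)/2}g_l^{(i)}$ for $0\le l\le k$. On the event of Theorem 5, the triangle inequality, (5), (6) and $\Omega_1$ give

$$\Big|P_k[2,2]-\frac{P_k[1,1]}{2b}\Big|\le C\big(\delta+\Gamma+\sqrt{T\|\Xi\|}\big)\le C\alpha\tau\ell.$$

Theorem 5 also gives $P_k[1,1]/(2b)\ge c\alpha b$. Since $b\ge C_*\tau\ell$, the ratio $P_k[2,2]/P_k[1,1]$ lies in $[1/(4b),1/b]$. Thus $\operatorname{cond}(P_k^{-1}D)\in[b/4,b]$. Because $D/2\preceq Q\preceq3D/2$, the number $\kappa_k$ is within a factor $3$ of this. $\blacksquare$

## D Proof of Theorem 4

Read the iterates, gradients, steps and their differences in Appendices A and B as $d\times d'$ matrices. Give them the Frobenius norm and inner product, and let all $d\times d$ matrices act on the left. Test vectors $e$ remain in $\mathbb R^d$. Sequences such as $e^\top s_k$ are then row vectors, and $\|\cdot\|_T$ uses their Euclidean norms.

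The deterministic steps carry over because

$$\|u_k\|_F^2=\operatorname{tr}(V_k^{-1}g_kg_k^\top)\le d,\qquad g_kg_k^\top\preceq\|u_k\|_F^2V_k,\qquad \|gh^\top\|_F\le\|g\|_F\|h\|_F.$$

In addition, $\|X_0\|_F,\|X_*\|_F\le\sqrt dB$, and $\|e^\top X_0\|,\|e^\top X_*\|\le B$ for unit $e$. The determinant in Lemma 1 is still that of a $d\times d$ matrix.

The steps involving the noise change as follows.

- In $\bar\xi$, replace $\operatorname{tr}\Xi$ by $d'\operatorname{tr}\Xi$. This accounts for the change in $\ell$ and in the noise threshold.
- In $\Omega_1$, the Gaussian matrix has $d'T$ columns, which gives the bound $9d'T\Xi$.
- In Lemma 6, the conditional expectation of $\exp(-\|Y_l\|^2/2)$ is at most $2^{-d'/2}$. The same net gives $\sum_{l\in\mathcal I}g_lg_l^\top\succeq d'T\Xi/4$.
- In Lemma 4, vary only the first column of $\xi_t$ along $v$, and condition on the other columns. The identity $A\hat g_0=\mu\hat g_0$ and the density bound still hold.

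With these changes, the proofs of Theorems 5 and 6 give the stated result. $\blacksquare$
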